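# Oracle Efficiency in Additive Quantile Regression: An Exact Condition on the Design and the Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a component of an additive quantile model can be estimated from dependent data as if the other components were known. The covariates are bounded, the components lie in a known ball of functions with $p\ge2$ derivatives, and the β-mixing coefficients satisfy a bound on $\sum_k k^{\theta-1}\pi(k)$ for a known $\theta>4$. We impose standard conditions on the error density and, near the point of interest, on the density of one covariate. The joint law of the covariates is otherwise arbitrary. Equivalence to the local polynomial oracle, uniformly over these components and processes, is attainable if and only if a modulus of continuity in $L^{2\theta/(\theta+1)}$ is $o(n^{-p/(2p+1)})$. The "only if" part also assumes bounded Fisher information. If the covariate density is bounded above and below, the condition holds in every fixed dimension. There are also fixed designs whose critical mixing exponent is any prescribed number above four. The estimator does not use the covariate law, but no fast algorithm for it is given.

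**Keywords:** Absolute regularity; Additive models; Concurvity; Modulus of continuity; Oracle efficiency; Quantile regression.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be consecutive observations of a strictly stationary process, where $X_i\in[0,1]^d$ and $d\ge2$ is fixed. For a given level $0<\alpha<1$, we study the model

$$Y_i=Q(X_i)+\mathcal E_i,\qquad \Pr(\mathcal E_i\le0\mid X_i)=\alpha, \tag{1.1}$$

with an additive conditional quantile

$$Q(x)=c_\alpha+q_1(x_1)+\dots+q_d(x_d),\qquad E\,q_j(X_{i,j})=0. \tag{1.2}$$

The target is $q_u(x_0)$. If the components have $p$ derivatives, an oracle who knows $c_\alpha$ and $q_j$, $j\ne u$, can compute a univariate local polynomial estimator $\hat q_u^{oracle}(x_0)$ with bandwidth $h\asymp n^{-1/(2p+1)}$. We call an estimator $\hat q_u(x_0)$ *oracle efficient* if

$$\sqrt{nh}\,\big(\hat q_u(x_0)-\hat q_u^{oracle}(x_0)\big)=o_P(1). \tag{1.3}$$

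De Gooijer and Zerom (2003) estimate $q_u$ by averaging a full-dimensional smoother. Kong, Linton and Xia (2010) analyze marginal integration under strong mixing, with a polynomial order that grows with $d$. For independent data, Horowitz and Lee (2005) obtain an oracle property in every dimension, and Lee, Mammen and Park (2010) treat backfitting when the covariate density is positive on a rectangle. In mean regression with independent data, Wahl (2014) replaces density bounds by an angle condition. Gregory, Mammen and Wahl (2021) and Ferrere, Gamboa and Loubes (2026) allow the dimension to grow.

The closest result is Theorem 3.2 of Cheng, De Gooijer and Zerom (2009), hereafter CDZ, which gives (1.3) for absolutely regular data. Their bandwidth condition forces $d<(2p+3)/3$. Their mixing coefficients must decay polynomially, with an exponent that is at least $10$ and exceeds $2p+3$. They also need a smooth covariate density and bounded joint densities of $(X_1,X_{k+1})$. These conditions are sufficient, and they leave open which designs and which mixing rates actually permit (1.3).

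In this paper we give a necessary and sufficient condition, for mixing exponents $\theta>4$ and under the regularity conditions of Sections 2 and 3. Consider smooth additive functions of norm at most $n^{-1/2}$ in $L^{2\theta/(\theta+1)}$. Let $\omega_n$ be the largest first-order shift that the nuisance part of such a function causes in the oracle. We construct an estimator whose distance to the oracle is $O_P(\omega_n)+o_P((nh)^{-1/2})$. Conversely, under bounded Fisher information, no estimator satisfies (1.3) uniformly over the components and the mixing class unless $\sqrt{nh}\,\omega_n\to0$. No logarithmic factor separates the two statements.

Moduli of continuity in $L^2$ are classical in the estimation of linear functionals; see Donoho (1994). For independent data and conditional means, Hirshberg and Wager (2021) correct a pilot estimator by minimax balancing weights, and Mou, Ding, Wainwright and Bartlett (2023) obtain design-specific optimal bounds without overlap. We borrow the modulus and the idea of balancing from this work. What is new is that polynomial mixing replaces $L^2$ by exactly $L^{2\theta/(\theta+1)}$, and that the resulting bound is attainable for quantiles without estimating any density.

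Dependence is measured by the coefficients of absolute regularity

$$\pi(k)=E\sup_{A\in\sigma(Z_i,\,i\ge k)}\big|\Pr(A\mid Z_i,\ i\le0)-\Pr(A)\big|.$$

Section 2 introduces a pilot estimator whose rate does not depend on the design. Section 3 presents the oracle efficient estimator and the converse. Section 4 evaluates the condition in three examples, and Section 5 concludes. Proofs are collected in two appendices.

## 2 A pilot estimator for arbitrary designs

For a tuple $m=(m_1,\dots,m_d)$ of functions on $[0,1]$, write $m(x)=\sum_jm_j(x_j)$ and

$$J(m)=\max_{j\le d}\ \max_{0\le k\le p}\|m_j^{(k)}\|_\infty,\qquad \mathcal F=\{m:J(m)\le M\}.$$

Here $m_j^{(p-1)}$ is Lipschitz, and $m_j^{(p)}$ is its derivative almost everywhere. The set $\mathcal F$ is compact in the supremum norm. We regard $Q$ as a tuple by absorbing $c_\alpha$ into one component.

Let $P$ be the law of $(X,\mathcal E)$. We write $P\varphi$ for the integral of $\varphi$ and $\|\cdot\|_t$ for the norm of $L^t(P)$. The average over the whole sample is $\mathbb P_0$. The averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$ are taken over three stretches of $\lfloor n/4\rfloor$ consecutive observations, separated by gaps of length $\lfloor n/8\rfloor$.

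Given the mixing exponent $\theta$, put

$$s=\frac{2\theta}{\theta+1},\qquad r=\frac{2\theta}{\theta-1},\qquad \gamma=\frac{3s}{2},\qquad N=n^{s/2}. \tag{2.1}$$

For $\theta=\infty$ this means $s=r=2$, $\gamma=3$ and $N=n$.

With the check function $\rho(y)=y(\alpha-1\{y<0\})$, we compare two candidates through

$$T(m,m')=\mathbb P_1\Big[|m(X)-m'(X)|^{\gamma-2}\big\{\rho(Y-m(X))-\rho(Y-m'(X))\big\}\Big].$$

The pilot estimator is

$$\tilde m\in\arg\min_{m\in\mathcal F}\ \max_{m'\in\mathcal F}T(m,m'). \tag{2.2}$$

Estimation by pairwise comparison goes back to Le Cam and to Birgé (1983); see also Baraud, Birgé and Sart (2017). The weight in $T$ emphasizes regions where the candidates disagree strongly, even if those regions are rarely visited.

### 2.1 Asymptotic behavior

We use the following conditions, with a fixed constant $C_0$.

**C1.** $Q\in\mathcal F$, and $p\ge2$ is an integer.

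**C2.** Given $X=x$, the error has a density $g(\cdot|x)$. For all $x$ and $y$, we have $g(y|x)\le C_0$, $g(0|x)\ge1/C_0$ and $|g(y|x)-g(0|x)|\le C_0|y|$.

**C3.** Either $4<\theta<\infty$ and $\sum_{k\ge1}k^{\theta-1}\pi(k)\le C_0$, or $\theta=\infty$ and the observations are independent.

The law of the process may change with $n$. All $O_P$ and $o_P$ statements are uniform over the models that satisfy the stated conditions with given constants. The letters $c,C$ denote positive constants that do not depend on $n$ or on the model.

**Theorem 2.1.** *Under C1 to C3, for every law of $X$ on $[0,1]^d$,*

$$N\,P|\tilde m-Q|^\gamma=O_P(1),\qquad\text{that is,}\qquad\|\tilde m-Q\|_\gamma=O_P(n^{-1/3}).$$

**Remark 1.** The theorem concerns the sum of the components, since the components themselves need not be identified. As $2s\ge\gamma$, it implies $\|(\tilde m-Q)^2\|_s=O_P(n^{-1/2})$. This is the accuracy needed to linearize the quantile equations under an arbitrary design.

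## 3 Oracle efficient estimator

Put $t=(x_u-x_0)/h$, $V=(1,t,\dots,t^{p-1})^T$ and $K_h=K(t)/h$. For $m\in\mathcal F$ and $k\in\{0,2\}$, let $S_k(m)$ be the first coordinate of a minimizer over $\beta\in\mathbb R^p$ of

$$\mathbb P_k\Big[K_h\,\rho\Big(Y-\sum_{j\ne u}m_j(X_j)-\mathbb P_km_u-\beta^TV\Big)\Big]. \tag{3.1}$$

Thus $S_0(\tilde m)$ is the second step of CDZ applied to our pilot. We correct it by a weighted average of residual signs.

Let $\psi(y)=|y|^{s-1}\operatorname{sgn}(y)$. The candidate weights are

$$b_{A,f}(x)=A\,N\,\psi(f(x)),$$

where $A\ge0$ and $f$ is a tuple with $J(f)\le1$. Put $\mathcal C=\{m\in\mathcal F:N\mathbb P_2|m-\tilde m|^\gamma\le\log n\}$ and

$$\Gamma(A,f)=A\big(1+N\mathbb P_2|f|^s\big)+\sup_{m\in\mathcal C}\frac{\Big|S_2(m)-S_2(\tilde m)-\mathbb P_2\big[b_{A,f}\,(1\{Y\le\tilde m\}-1\{Y\le m\})\big]\Big|}{1+N\mathbb P_2|m-\tilde m|^\gamma}. \tag{3.2}$$

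The first term controls the size of the weights. The second measures how well they reproduce the effect of changing the nuisance components.

Choose $(\hat A,\hat f)$ with $\Gamma(\hat A,\hat f)\le\inf\Gamma+1/n$. By continuity in $(A,f)$, a countable dense set of candidates suffices. With $\hat b=b_{\hat A,\hat f}$, our estimator is

$$\hat q_u^{\,e}(x_0)=S_0(\tilde m)+\mathbb P_3\big[\hat b(X)\,(1\{Y\le\tilde m(X)\}-\alpha)\big]. \tag{3.3}$$

Its only inputs besides the data are $\alpha,p,M,\theta,K$ and $h$.

### 3.1 Asymptotic behavior

Two further conditions concern the local fit.

**C4.** On $[x_0-1/C_0,\,x_0+1/C_0]$, the covariate $X_u$ has a density between $1/C_0$ and $C_0$.

**C5.** $K$ is a fixed bounded probability density supported in $[-1,1]$, and $h\asymp n^{-1/(2p+1)}$.

Write $\delta_n=(nh)^{-1/2}$, so that $\delta_n\asymp h^p$.

#### The oracle estimator

Let $S^{or}(m)$ be defined like $S_0(m)$, with $Pm_u$ in place of $\mathbb P_0m_u$. The oracle of CDZ is $\hat q_u^{oracle}(x_0)=S^{or}(Q)$. Abbreviate $g=g(0|X)$, let $e_1=(1,0,\dots,0)^T$, and define

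$$B=P[K_h\,g\,VV^T],\qquad a=e_1^TB^{-1}VK_h,\qquad m_{-u}=\sum_{j\ne u}m_j+Pm_u,\qquad L(m)=P[a\,g\,m_{-u}].$$

For large $n$, the eigenvalues of $B$ lie in $[c,C]$. Moreover $P[agV^T]=e_1^T$, and in particular $P[ag]=1$. The linear functional $L$ describes how an error in the nuisance components moves the local fit.

**Proposition 3.1.** *Assume C1 to C5, and let $\mathcal F_n=\{m\in\mathcal F:NP|m-Q|^\gamma\le\log^2n\}$. For $k\in\{0,2\}$ there is a random variable $\Xi_k$ such that, for any choice of minimizers,*

$$\sup_{m\in\mathcal F_n}\big|S_k(m)-\Xi_k+L(m-Q)\big|=o_P(\delta_n).$$

*The same holds for $S^{or}$, with $\Xi_0$.*

#### The oracle efficient estimator

The decisive quantity is

$$\omega_n=\sup\Big\{|L(m)|:\ J(m)\le1,\ \ \|m\|_{2\theta/(\theta+1)}\le n^{-1/2}\Big\}. \tag{3.4}$$

It depends on the process only through $P$ and $\theta$. Constant functions show that $\omega_n\ge n^{-1/2}$.

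**Theorem 3.2.** *Under C1 to C5,*

$$\hat q_u^{\,e}(x_0)-\hat q_u^{oracle}(x_0)=O_P(\omega_n)+o_P(\delta_n).$$

*In particular, $\hat q_u^{\,e}(x_0)$ is oracle efficient if $\sqrt{nh}\,\omega_n\to0$.*

#### The converse

We need one more condition. It holds when the Fisher information of $g(\cdot|x)$ for location is bounded in $x$.

**C6.** $\int\big(\sqrt{g(y-t|x)}-\sqrt{g(y|x)}\big)^2dy\le C_0t^2$ for all $x$ and $t$.

**Theorem 3.3.** *Fix $\theta\in(4,\infty]$, $p\ge2$ and $M>0$, and assume C5. Let a sequence of laws $P$ satisfy (1.1), C2, C4 and C6, with $\omega_n/\delta_n$ bounded away from zero along a subsequence. Then there are stationary processes $(X_i,\mathcal E_i)$ with marginal law $P$ satisfying C3, and tuples $Q^{(0)},Q^{(1)}\in\mathcal F$, all depending on $n$, such that along this subsequence*

$$\liminf_n\ \inf_{\hat q}\ \max_{i=0,1}\ {\Pr}_{Q^{(i)}}\Big(\big|\hat q-\hat q_u^{oracle}(x_0)\big|\ge c\,\omega_n\Big)\ge\frac13 .$$

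*The infimum is over all estimators, including those that know the law of the process $(X_i,\mathcal E_i)$.*

The two theorems combine as follows.

**Corollary 3.4.** *Fix $\theta\in(4,\infty]$, $p\ge2$ and $M>0$, and assume C5. Let a sequence of marginal laws satisfy (1.1), C2, C4 and C6. An estimator that satisfies (1.3), uniformly over $Q\in\mathcal F$ and over all stationary processes with these marginals that obey C3, exists if and only if*

$$\sqrt{nh}\;\omega_n\to0.$$

*In that case (3.3) is such an estimator.*

**Remark 2.** We assume nothing about joint densities at different times, so lagged covariates are allowed. At this generality the oracle itself need not be asymptotically normal. Whenever it is, as in (3.6) of CDZ, and $\sqrt{nh}\,\omega_n\to0$, our estimator has the same normal limit with the same bias and variance.

**Remark 3.** Necessity refers to the worst process in the mixing class. The process used in the proof repeats some observations. For a particular process a weaker condition may suffice, as the case $\theta=\infty$ shows.

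## 4 Three examples

In the next result, a density is *comparable* to a function if their ratio lies between two fixed positive constants.

**Proposition 4.1.** *Assume C2, C4 and C5, with $p\ge2$ and $\theta\in(4,\infty]$. In (b) and (c), let $d=2$ and $u=1$.*

*(a) If the density of $X$ is comparable to $1$ on $[0,1]^d$, then $\omega_n\asymp n^{-1/2}$.*

*(b) Let the density be comparable to $1/\sigma_n$ on the band $\{x\in[0,1]^2:|x_1-x_2|\le\sigma_n\}$, where $0<\sigma_n\le1$, and zero elsewhere. Then*

$$\omega_n\asymp\min\{1,\ (\sigma_n\sqrt n)^{-1}\}.$$

*(c) Fix $\kappa>0$ and $x_0\in(0,\frac12)$. Let the density be comparable to $|x_1-\frac12|^{\kappa-1}|x_2-\frac12|^{\kappa-1}$ on $[0,\frac12]^2\cup[\frac12,1]^2$, and zero elsewhere. Then*

$$\omega_n\asymp n^{-p/\{2p+\kappa(1+1/\theta)\}}.$$

Under C1 to C5, case (a) gives the conclusion of Theorem 3.2 of CDZ for every fixed $d$, every $p\ge2$ and every $\theta>4$. The covariate density need not be continuous.

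In the other two cases we also assume C6 and apply Corollary 3.4. In case (b), oracle efficiency is attainable exactly when $\sigma_n^2/h\to\infty$. For $p=2$ this means $\sigma_n\gg n^{-1/10}$. The correlation of the covariates may therefore tend to one, and the threshold does not depend on $\theta$.

In case (c) the maximal correlation of the covariates equals one, so the angle condition fails. Nevertheless, oracle efficiency is attainable exactly when $\kappa(1+1/\theta)<1$. For $4/5<\kappa<1$ this reads

$$\theta>\frac{\kappa}{1-\kappa}.$$

Hence every number above four is the critical mixing exponent of some fixed design. No polynomial mixing rate suffices for all the designs that permit oracle efficiency with independent data.

The two examples differ in where the information that separates the components lies. In (b) it is spread over the whole sample. In (c) part of it is carried by the few observations with a coordinate near $1/2$, and a mixing process may deliver those in long runs.

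## 5 Concluding remarks

For mixing exponents above four, a single modulus of continuity decides whether uniform oracle efficiency is possible. The design and the mixing rate enter this modulus jointly, so they cannot be assessed separately.

The generality has a cost. The estimator of CDZ is easy to compute, whereas (2.2) and (3.2) are nonconvex problems. We also require bounded covariates, a bounded error density, and known values of $M$ and $\theta$. Efficient computation, adaptation to $\theta$ and the range $\theta\le4$ are not treated here.

## Appendix: Proofs

Appendix A proves the results of Sections 2 to 4, using three lemmas from Appendix B. By (2.1) and $\theta>4$,

$$\frac1s+\frac1r=1,\qquad \frac85<s\le2\le r<\frac83,\qquad 2<\gamma\le3,\qquad \sqrt n=N^{1/s}.$$

In particular,

$$Nn^{-1/2}\|\varphi\|_r=(NP|\varphi|^r)^{1/r}. \tag{A.1}$$

For a function $v$ of $x$, put $\chi_v=1\{\mathcal E\le v(X)\}-1\{\mathcal E\le0\}$. By C2,

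$$E(|\chi_v|\mid X)\le C|v|,\qquad |E(\chi_v\mid X)-gv|\le Cv^2. \tag{A.2}$$

A nonrandom class of functions of $x$ is called *admissible* if it is uniformly bounded by a constant and has, for each $\epsilon>0$, an $\epsilon$-net in the supremum norm with at most $\exp(C\epsilon^{-1/2})$ elements. This holds for bounded sets of functions on a bounded interval whose first derivatives are uniformly bounded and uniformly Lipschitz (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence all $J$-balls of fixed radius are admissible.

Finally, write $\Delta=\tilde m-Q$ and $I=[x_0-h,x_0+h]$.

## Appendix A

### Proof of Theorem 2.1

In the notation of Lemma 2, $T(m,Q)=\mathbb P_1\tau_{m-Q}$. By Lemma 2(ii) there is $U=O_P(1)$ such that

$$N\,T(m,Q)\ge cNP|m-Q|^\gamma-U\qquad\text{for all }m\in\mathcal F.$$

Since $T$ is antisymmetric, $N\max_{m'}T(Q,m')\le U$. Definition (2.2) then gives $NT(\tilde m,Q)\le U$. Hence $cNP|\Delta|^\gamma\le2U$. The second form of the result follows from $N=n^{\gamma/3}$. □

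### Proof of Proposition 3.1

Put $H=Nh$ and $\eta=H^{-1/\gamma}\log n$. Since $nh\ge cn^{4/5}$ and $n/N=n^{1/(\theta+1)}$, we have $H\ge c(nh)^\lambda$ with $\lambda=1-5/(4\theta+4)$. As $\theta>4$, we have $\lambda>3/4$ and $\lambda/s=1/2-1/(8\theta)>15/32$. Therefore, for some $t\in[2,3)$ close to $3$,

$$\eta^2=o(\delta_n),\qquad H^{-1/s}\eta^{1/8}=H^{-13/(12s)}(\log n)^{1/8}=o(\delta_n),\qquad H^{-1+1/t}=o(\delta_n). \tag{A.3}$$

Integration by parts gives

$$|(\mathbb P_k-P)m_u|\le M\int_0^1\big|(\mathbb P_k-P)1\{X_u\le y\}\big|\,dy .$$

By Lemma 1(i), the right side is $O_P(n^{-1/2})=o_P(\delta_n)$. The centering constant in (3.1) only shifts the intercept. We may therefore omit it and subtract $Pm_u$ from the intercept at the end.

Let $m\in\mathcal F_n$ and $v=m-Q$. On $I$, Taylor's formula gives $m_u=\beta_m^TV+R_m$ with $|R_m|\le Ch^p$. Put $D=v-R_m$. After shifting the coefficient by $\beta_m$, the objective becomes $\mathbb P_k[K_h\rho(\mathcal E-y)]$ with $y=D+\beta^TV$. It is convex in $\beta$ and has the subgradient

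$$\Psi(\beta,m)=\xi+\mathbb P_k[K_hV\chi_y],\qquad \xi=\mathbb P_k\big[K_hV(1\{\mathcal E\le0\}-\alpha)\big].$$

Since $\|K_h\|_r\le Ch^{-1/s}$, Lemma 1(i) gives $\xi=O_P(H^{-1/s})=o_P(\eta)$. The definition of $\mathcal F_n$ gives

$$(P[K_h|D|^\gamma])^{1/\gamma}\le CH^{-1/\gamma}(\log n)^{2/\gamma}+C\delta_n=o(\eta).$$

Hence $(P[K_h|y|^\gamma])^{1/\gamma}\le C\eta$ whenever $|\beta|\le\eta$.

The functions $y\,1\{x_u\in I\}$, for $m\in\mathcal F$ and $|\beta|\le1$, form an admissible class. Indeed, $\beta^TV-R_m$ is bounded and has two bounded derivatives as a function of $(x_u-x_0)/h\in[-1,1]$. Apply Lemma 3 with $w$ equal to a coordinate of $K_hV$. For $m\in\mathcal F_n$ and $|\beta|\le\eta$, Hölder's inequality gives

$$n^{-1/2}\big\|w|y|^{1/8}\big\|_r\le CH^{-1/s}\eta^{1/8},\qquad N^{-1+1/t}\|w\|_t\le CH^{-1+1/t}.$$

Together with (A.2) and (A.3), this yields, uniformly in such $m$ and $\beta$,

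$$\Psi(\beta,m)=B(\beta-\beta^*)+o_P(\delta_n),\qquad \beta^*=-B^{-1}\big(\xi+P[K_hVgD]\big)=o_P(\eta).$$

Fix $\epsilon>0$. With probability tending to one, $(\beta-\beta^*)^T\Psi(\beta,m)>0$ on the sphere $|\beta-\beta^*|=\epsilon\delta_n$, simultaneously for all $m\in\mathcal F_n$. By convexity, every minimizer then lies within $\epsilon\delta_n$ of $\beta^*$.

Using $P[agV^T]=e_1^T$, we conclude that $S_k(m)$ equals, up to a uniform $o_P(\delta_n)$,

$$e_1^T(\beta_m+\beta^*)-Pm_u=-e_1^TB^{-1}\xi+P[ag(m_u-Pm_u-v)].$$

Finally, $m_u-Pm_u-v=q_u-v_{-u}$. The claim follows with $\Xi_k=-e_1^TB^{-1}\xi+P[agq_u]$. □

### Proof of Theorem 3.2

By Theorem 2.1 and Proposition 3.1,

$$S_0(\tilde m)=\hat q_u^{oracle}(x_0)-L(\Delta)+o_P(\delta_n).$$

It remains to prove that

$$\mathbb P_3\big[\hat b\,(1\{Y\le\tilde m\}-\alpha)\big]=L(\Delta)+O_P(\omega_n)+o_P(\delta_n). \tag{A.4}$$

This statement involves only the three stretches. Their joint law is within $2\pi(\lfloor n/8\rfloor)=o(1)$, in total variation, of the product of their laws. We therefore treat them as independent.

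*Step 1: the set $\mathcal C$.* Theorem 2.1 and Markov's inequality, conditionally on the first stretch, give $N\mathbb P_2|\Delta|^\gamma=O_P(1)$. By Lemma 2(i), applied to $\mathcal F-\mathcal F$, and the triangle inequality,

$$1+NP|\Delta|^\gamma+NP|m-Q|^\gamma\le O_P(1)\big(1+N\mathbb P_2|m-\tilde m|^\gamma\big) \tag{A.5}$$

uniformly in $m\in\mathcal F$. Thus $Q\in\mathcal C\subset\mathcal F_n$ with probability tending to one. Proposition 3.1 gives

$$\sup_{m\in\mathcal C}\big|S_2(m)-S_2(\tilde m)-L(\tilde m-m)\big|=o_P(\delta_n). \tag{A.6}$$

*Step 2: an ideal weight.* Let $f^*$ maximize the continuous concave functional

$$L(f)-\frac{\omega_n}{s}\,NP[g|f|^s]$$

over $\{J(f)\le1\}$, and put $z=(NP|f^*|^s)^{1/s}=\sqrt n\|f^*\|_s$. By (3.4) and scaling, $L(f^*)\le\omega_n\max(1,z)$. Comparison with $f=0$ gives $cz^s\le\max(1,z)$. Hence $z\le C$ and $L(f^*)\le C\omega_n$.

Put $b^*=b_{\omega_n,f^*}$ and $\Lambda(f)=L(f)-P[b^*gf]$. The first-order condition at $f^*$ states that $\Lambda(f)\le\Lambda(f^*)$ whenever $J(f)\le1$. Moreover $\Lambda(f^*)\le L(f^*)$, because $b^*f^*\ge0$. By symmetry and scaling,

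$$\big|L(f)-P[b^*gf]\big|\le C\omega_nJ(f)\qquad\text{for all }f. \tag{A.7}$$

By (A.1) and $(s-1)r=s$, we also have $n^{-1/2}\|b^*\|_r\le C\omega_n$.

*Step 3: the minimum of $\Gamma$.* For $v=m-Q$ we have $1\{Y\le\tilde m\}-1\{Y\le m\}=\chi_\Delta-\chi_v$. Lemma 3 with $w=b^*$ and $t=r$ gives

$$\sup_{v\in\mathcal F-Q}\big|(\mathbb P_2-P)[b^*\chi_v]\big|=O_P(\omega_n).$$

By (A.2), Young's inequality and $2s\ge\gamma$, every $v\in\mathcal F-Q$ satisfies

$$\big|P[b^*\chi_v]-P[b^*gv]\big|\le C\omega_nNP\big[|f^*|^s+|v|^{2s}\big]\le C\omega_n(1+NP|v|^\gamma).$$

Both bounds also apply to $v=\Delta$. Combining them with (A.5), (A.6) and (A.7), we see that the supremum in (3.2), evaluated at $(\omega_n,f^*)$, is $O_P(\omega_n)+o_P(\delta_n)$. The first term in (3.2) is $O_P(\omega_n)$ by Markov's inequality. Hence

$$\hat\Gamma:=\Gamma(\hat A,\hat f)=O_P(\omega_n)+o_P(\delta_n).$$

*Step 4: the selected weight.* By Lemma 2(i),

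$$\hat A(1+NP|\hat f|^s)\le O_P(1)\,\hat\Gamma.$$

We now make three comparisons. First, condition on the first two stretches. Model (1.1), Lemma 1(i) and (A.1) give

$$\big|\mathbb P_3[\hat b(1\{Y\le\tilde m\}-\alpha)]-P[\hat b\chi_\Delta]\big|\le O_P(1)\,\hat A(NP|\hat f|^s)^{1/r}\le O_P(1)\,\hat\Gamma .$$

Second, condition on the first stretch. Lemma 2(iii) is uniform over $J(f)\le1$, so together with Theorem 2.1 it gives

$$\big|(\mathbb P_2-P)[\hat b\chi_\Delta]\big|\le O_P(1)\,\hat A(1+NP|\hat f|^s)\le O_P(1)\,\hat\Gamma .$$

Third, on the event $Q\in\mathcal C$, take $m=Q$ in (3.2):

$$\big|\mathbb P_2[\hat b\chi_\Delta]-\{S_2(Q)-S_2(\tilde m)\}\big|\le\hat\Gamma\,(1+N\mathbb P_2|\Delta|^\gamma)\le O_P(1)\,\hat\Gamma .$$

These three bounds and (A.6) prove (A.4). □

### Proof of Theorem 3.3

By compactness, choose $m$ with $J(m)\le1$, $\|m\|_s\le n^{-1/2}$ and $L(m)=\omega_n$. We build a process that repeats the observations at which $|m|$ is large. Doukhan, Massart and Rio (1994) use state-dependent holding times to show that mixing conditions are sharp. We use overlapping segments instead, which makes the mixing coefficients easy to bound.

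*Step 1: segment lengths.* For $\theta<\infty$, put

$$\ell(x)=1+\big\lfloor c_1(\sqrt n\,|m(x)|)^{2-s}\big\rfloor,\qquad c_1^\theta=\min(1/2,\ C_0/8).$$

For $\theta=\infty$, put $\ell\equiv1$. In both cases

$$nP[m^2/\ell]\le C, \tag{A.8}$$

and $\ell\le n$ for large $n$. For finite $\theta$, the identity $(2-s)\theta=s$ gives $P(\ell-1)^\theta\le c_1^\theta$.

Let $w_l=P(\ell=l)$, so that $w_1\ge1/2$. Define

$$a_l=\frac{w_l}{w_1+\dots+w_l},\qquad p_l=1-(1-a_l)^{1/l}.$$

Then $p_1=1$. For $l\ge2$ we have $a_l\le\min(1/2,2w_l)$, so $p_l\le-l^{-1}\log(1-a_l)\le2a_l/l$. Thus $p_l\le4w_l/l$ for every $l$.

*Step 2: the process.* Independently for each $l$ and each $j\in\mathbb Z$, activate the segment $\{j,\dots,j+l-1\}$ with probability $p_l$. Give each active segment an independent mark with law $P(\,\cdot\mid\ell(X)=l)$. Let $(X_i,\mathcal E_i)$ be the mark of the longest active segment containing $i$, breaking ties by the latest start.

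This process is stationary. Time $i$ lies in an active segment of length $l$ with probability $a_l$. The selected length is therefore $l$ with probability $a_l\prod_{k>l}(1-a_k)=w_l$, and the marginal law is $P$. For $\theta=\infty$ the observations are independent.

To bound $\pi(k)$, replace all segments starting at times $j\le0$, and their marks, by an independent copy. The new process is independent of the original past. It agrees with the original process from time $k$ onward, unless one of the two versions has an active segment containing both $0$ and $k$. Hence

$$\pi(k)\le2\sum_{l>k}l\,p_l\le8P(\ell>k),\qquad \sum_{k\ge1}k^{\theta-1}\pi(k)\le8P(\ell-1)^\theta\le C_0 .$$

So C3 holds.

*Step 3: two close hypotheses.* Take $Q^{(0)}=0$ and $Q^{(1)}=c_2m$, where $0<c_2\le M$. Condition on the active segments and on the covariate parts of their marks. Each active segment that meets $\{1,\dots,n\}$ then carries one independent response. The sample is the same function of these responses under both hypotheses.

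Squared Hellinger distance is subadditive over products. By C6 and (A.8), the expected conditional squared Hellinger distance is at most

$$C_0c_2^2\sum_l(n+l)\,p_l\,E\big(m(X)^2\mid\ell(X)=l\big)\le Cc_2^2\,nP[m^2/\ell]\le Cc_2^2 .$$

Total variation is bounded by Hellinger distance. For a small fixed $c_2$, the two laws of the sample are therefore within $1/4$ in total variation.

*Step 4: two distant oracles.* Under $Q^{(0)}$, we have $Q^{(1)}\in\mathcal F_n$ for large $n$, because $NP|m|^\gamma\le CNP|m|^s\le C$. Proposition 3.1 gives

$$S^{or}(Q^{(0)})-S^{or}(Q^{(1)})=c_2\omega_n+o_P(\delta_n).$$

For any estimator $\hat q$, let $E_i=\{|\hat q-S^{or}(Q^{(i)})|\ge c_2\omega_n/4\}$. Along the subsequence, $\Pr_{Q^{(0)}}(E_0\cup E_1)\to1$ uniformly in $\hat q$. By Step 3,

$${\Pr}_{Q^{(0)}}(E_0)+{\Pr}_{Q^{(1)}}(E_1)\ge\tfrac34-o(1).$$

This proves the theorem. □

### Proof of Proposition 4.1

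We use two elementary facts. First,

$$|L(m)|\le C\,E\big(|m_{-u}|\ \big|\ X_u\in I\big). \tag{A.9}$$

Second, let $F(y,z)=F_1(y)+F_2(z)$ under a product probability measure, and let $\mu,\nu$ be the means of $F_1,F_2$. By Jensen's inequality, in every $L^t$ norm with $t\ge1$,

$$|\mu+\nu|\le\|F\|,\qquad\|F_1-\mu\|\le2\|F\|,\qquad\|F_2-\nu\|\le2\|F\|. \tag{A.10}$$

*(a)* Use Lebesgue measure, with $F_1=m_u$ and $F_2=\sum_{j\ne u}m_j$. Then

$$m_{-u}=(F_2-\nu)+(\mu+\nu)+P(F_1-\mu).$$

So (A.9) and (A.10) give $|L(m)|\le C\|m\|_1\le C\|m\|_s$. The lower bound $\omega_n\ge n^{-1/2}$ always holds.

*(b)* Write $\sigma=\sigma_n$ and divide $[0,1]$ into $\lceil2/\sigma\rceil$ equal intervals $I_i$. The squares $I_i\times I_j$ with $|i-j|\le1$ lie in the band. Let $\Sigma$ be the sum, over these squares, of the Lebesgue averages of $|m|$. Then $\Sigma\le C\|m\|_1/\sigma$.

Let $\mu_i,\nu_i$ be the Lebesgue averages of $m_1,m_2$ on $I_i$. Telescoping along adjacent squares and using (A.10) gives $|\mu_i+\nu_j|\le\Sigma$ for all $i,j$. For $x_2\in I_j$,

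$$m_{-1}(x_2)=(m_2(x_2)-\nu_j)+\sum_iP(X_1\in I_i)(\mu_i+\nu_j)+\sum_iP\big[(m_1-\mu_i)1\{X_1\in I_i\}\big].$$

The density of $X_1$ is at most $C$, and that of $X_2$ given $X_1\in I$ is at most $C/\sigma$. By (A.10), each of the three terms contributes at most $C\Sigma$ to (A.9). Thus $\omega_n\le C/(\sigma\sqrt n)$. The bound $\omega_n\le C$ is immediate.

For the lower bound, take $m(x)=(x_1-x_0)^2-(x_2-x_0)^2$. Then $J(m)\le2$, $\|m\|_s\le2\sigma$ and $L(m)\ge c-C(\sigma+h)^2$. Rescaling $m$ gives the result when $\sigma$ is below a small constant. For larger $\sigma$, use $\omega_n\ge n^{-1/2}$.

*(c)* Define $t$ by $t^{p+\kappa/s}=n^{-1/2}$. Since $2/s=1+1/\theta$, we must show that $\omega_n\asymp t^p$.

Let $J(m)\le1$ and $\|m\|_s\le n^{-1/2}$. On each half of $[0,1]$, use the probability measure proportional to $|y-\frac12|^{\kappa-1}dy$. Let $\mu_\pm,\nu_\pm$ be the corresponding means of $m_1,m_2$ on the upper and lower halves. On each square, all three quantities in (A.10), taken in $L^s$, are at most $Cn^{-1/2}$.

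On a one-sided interval of length $t$ at $\frac12$, the function $m_1-\mu_\pm$ is within $t^p$ of its Taylor polynomial of degree $p-1$. Rescaling the interval and using the equivalence of norms on such polynomials gives

$$|m_1(\tfrac12)-\mu_\pm|\le C\big(t^p+t^{-\kappa/s}n^{-1/2}\big)\le Ct^p.$$

Hence $|\mu_+-\mu_-|\le Ct^p$ and $|Pm_1-\mu_-|\le Ct^p$. Now write

$$m_{-1}=(m_2-\nu_-)+(\nu_-+\mu_-)+(Pm_1-\mu_-).$$

Given $X_1\in I$, the law of $X_2$ is comparable to the measure on the lower half. So (A.9) yields $|L(m)|\le Ct^p$.

Conversely, let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $m_1(y)=-m_2(y)=t^p\phi((y-\frac12)/t)$. Then $J(m)\le C$, and $m$ vanishes outside a set of probability at most $Ct^\kappa$. Hence $\|m\|_s\le Cn^{-1/2}$. Since $m_2(X_2)=0$ when $X_1\in I$, we have $L(m)=Pm_1\ge ct^p$. □

## Appendix B

Throughout this appendix, (1.1), C2 and C3 hold, and $\mathbb P$ is any of $\mathbb P_0,\dots,\mathbb P_3$.

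### Lemmas for Theorem 2.1 and the choice of weights

**Lemma 1.** *(i) For every $k$ and $\varphi\in L^r(P)$, $\operatorname{Var}\big(\sum_{i=1}^k\varphi(X_i,\mathcal E_i)\big)\le Ck\|\varphi\|_r^2$.*

*(ii) On an enlarged probability space there is an empirical measure $\mathbb P^*$ with*

$$\sup_{\|\varphi\|_\infty\le1}|(\mathbb P-\mathbb P^*)\varphi|=O_P(1/N) \tag{B.1}$$

*and the following property. If $\Phi_j$, $j\ge1$, are nonrandom families of at most $\exp(C2^{j/2})$ bounded functions, then uniformly in $j$ and $\varphi\in\Phi_j$,*

$$|(\mathbb P^*-P)\varphi|\le O_P(1)\Big(2^{j/4}n^{-1/2}\|\varphi\|_r+2^{j/2}\|\varphi\|_\infty/N\Big). \tag{B.2}$$

*Proof.* Suppose first that $\theta<\infty$. Let $\varphi^\downarrow$ be the decreasing rearrangement of $|\varphi|$ on $(0,1)$, and set $\pi(0)=1$. By the covariance inequality of Rio (1993), the covariance at lag $j$ is at most $2\int_0^{\pi(j)}\varphi^\downarrow(y)^2dy$ in absolute value. The variance in (i) is thus at most $4k\int_0^1W(y)\varphi^\downarrow(y)^2dy$, where $W(y)=\#\{j\ge0:\pi(j)>y\}$. By C3,

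$$\int_0^1W^\theta=\sum_{j\ge0}\big((j+1)^\theta-j^\theta\big)\pi(j)\le C.$$

Hölder's inequality with exponents $\theta$ and $r/2$ proves (i).

For (ii), cut the stretch into blocks of length $k=\lceil n/N\rceil$, the last possibly shorter. Since $\pi$ is nonincreasing, C3 gives $\pi(k)\le Ck^{-\theta}\le C/N$. Berbee's (1979) coupling, in the form used by Doukhan, Massart and Rio (1995), provides new blocks with three properties. Each has the law of the corresponding old block. Each differs from it with probability at most $\pi(k)$. The odd new blocks are independent, and so are the even ones.

Let $\mathbb P^*$ be the empirical measure of the new blocks. The expected fraction of altered observations is at most $C/N$, which gives (B.1). Applying Bernstein's inequality to the odd and even blocks, and using (i), we get

$$\Pr\Big(|(\mathbb P^*-P)\varphi|>C\big(\sqrt{y/n}\,\|\varphi\|_r+y\|\varphi\|_\infty/N\big)\Big)\le4e^{-y},\qquad y>0.$$

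Take $y=y_02^{j/2}$ with $y_0$ large, and sum over $j$ and $\Phi_j$. This gives (B.2). For $\theta=\infty$, part (i) is immediate, and the same argument proves (ii) with $\mathbb P^*=\mathbb P$. □

The remaining lemmas use approximations that vanish wherever the approximated function is small. Let $\mathcal V$ be admissible and bounded by $\epsilon_0$, and put $\epsilon_j=\epsilon_02^{-j}$. For $v\in\mathcal V$, choose $v_j'$ in an $\epsilon_j$-net with $\|v-v_j'\|_\infty\le\epsilon_j$, and set $v_j=\operatorname{sgn}(v'_j)(|v'_j|-2\epsilon_j)_+$. Then

$$|v_j|\le(|v|-\epsilon_j)_+,\qquad v_0=0,\qquad|v-v_j|\le3\epsilon_j,\qquad|v_j-v_{j-1}|\le9\epsilon_j1\{|v|>\epsilon_j\}. \tag{B.3}$$

The pair $(v_{j-1},v_j)$ takes at most $\exp(C2^{j/2})$ values.

**Lemma 2.** *Let $\mathcal V$ be admissible, and put $\tau_v=|v|^{\gamma-2}\{\rho(\mathcal E-v)-\rho(\mathcal E)\}$. The following hold uniformly in $v\in\mathcal V$.*

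*(i) For $k\in\{s,\gamma\}$, $\ 1+NP|v|^k\le O_P(1)(1+N\mathbb P|v|^k)$.*

*(ii) $N\mathbb P\tau_v\ge cNP|v|^\gamma-O_P(1)$.*

*(iii) If $D$ is a nonrandom function of $x$ with $NP|D|^\gamma=O(1)$, then $N|(\mathbb P-P)[\psi(v)\chi_D]|\le O_P(1)(1+NP|v|^s)$.*

*Proof.* Let $F_v$ denote $|v|^k$, $\tau_v$ or $\psi(v)\chi_D$, respectively. These functions are uniformly bounded, and $F_v=\sum_{j\ge1}\varphi_j$ with $\varphi_j=F_{v_j}-F_{v_{j-1}}$. By Lemma 1(ii) and (A.1),

$$N|(\mathbb P-P)F_v|\le O_P(1)\Big[1+\sum_{j\ge1}\Big\{2^{j/4}(NP|\varphi_j|^r)^{1/r}+2^{j/2}\|\varphi_j\|_\infty\Big\}\Big]. \tag{B.4}$$

We bound $\varphi_j$ by means of (B.3).

In case (i), $|\varphi_j|\le C\epsilon_j|v|^{k-1}$ and $(k-1)r\ge k$. Hence $NP|\varphi_j|^r\le C\epsilon_j^rNP|v|^k$.

In case (ii), the derivative of $y\mapsto|y|^{\gamma-2}\{\rho(\mathcal E-y)-\rho(\mathcal E)\}$ is bounded in absolute value by $(\gamma-1)|y|^{\gamma-2}$. So $|\varphi_j|\le C\epsilon_j|v|^{\gamma-2}1\{|v|>\epsilon_j\}$. Since $(\gamma-2)r\le\gamma$ and $(\gamma-1)r-\gamma=r/2$, we obtain $NP|\varphi_j|^r\le C\epsilon_j^{r/2}NP|v|^\gamma$.

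In case (iii), $|\varphi_j|\le C\epsilon_j^{s-1}|\chi_D|1\{|v|>\epsilon_j\}$. By (A.2) and the inequalities of Hölder and Markov,

$$NP|\varphi_j|^r\le C\epsilon_j^s\,(NP|D|^\gamma)^{1/\gamma}\big(\epsilon_j^{-s}NP|v|^s\big)^{1-1/\gamma}\le C\epsilon_j^{2/3}(1+NP|v|^s).$$

Since $2/(3r)>1/4$ and $s-1>1/2$, the series in (B.4) converges in all three cases. The right side of (B.4) is therefore at most $O_P(1)(1+z^{1/r})$, where $z$ is $NP|v|^k$, $NP|v|^\gamma$ or $NP|v|^s$, respectively. This proves (iii).

By Young's inequality, the same bound is at most $\epsilon z+O_P(1)$ for any fixed $\epsilon>0$. This proves (i). For (ii), note in addition that C2 gives

$$E\big(\rho(\mathcal E-y)-\rho(\mathcal E)\mid X\big)=\int_0^y\big\{\Pr(\mathcal E\le y'\mid X)-\alpha\big\}dy'\ge cy^2\qquad(|y|\le\epsilon_0),$$

so that $P\tau_v\ge cP|v|^\gamma$. □

### Lemma for Proposition 3.1 and Theorem 3.2

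The last lemma uses chaining with truncation, as in Ossiander (1987) and Doukhan, Massart and Rio (1995).

**Lemma 3.** *Let $\mathcal V$ be admissible, let $t\in[2,3)$ be fixed, and let $w$ be a nonrandom bounded function of $x$, whose bound may depend on $n$. Uniformly in $v\in\mathcal V$,*

$$|(\mathbb P-P)[w\chi_v]|\le O_P(1)\Big(n^{-1/2}\big\|w|v|^{1/8}\big\|_r+N^{-1+1/t}\|w\|_t\Big).$$

*Proof.* We may assume $\|w\|_t>0$. Choose $\zeta$ with $1/2<\zeta<1/(t-1)$. Put $T_j=N^{1/t}\|w\|_t2^{-j\zeta}$ and $A_j=\{|w|\le T_j\}$ for $j\ge0$. The last term of the asserted bound is $T_0/N$. We have the pointwise identity

$$w\chi_v=w1_{A_0^c}\chi_v+\sum_{j\ge1}w1_{A_{j-1}}(\chi_{v_j}-\chi_{v_{j-1}})+\sum_{j\ge1}w1_{A_{j-1}\setminus A_j}(\chi_v-\chi_{v_j}).$$

The first term is dominated by $|w|1_{A_0^c}$, whose mean is at most $\|w\|_t^tT_0^{1-t}=T_0/N$. It contributes $O_P(T_0/N)$. The two sums add up to a function bounded by $T_0$. By (B.1), replacing $\mathbb P$ by $\mathbb P^*$ for them costs $O_P(T_0/N)$.

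The $j$th term of the first sum is bounded by $T_{j-1}$. By C2 and (B.3), its $r$th absolute moment is at most

$$C\epsilon_jP\big[|w|^r1\{|v|>\epsilon_j\}\big]\le C\epsilon_j^{1-r/8}\big\|w|v|^{1/8}\big\|_r^r .$$

Since $1/r-1/8>1/4$ and $\zeta>1/2$, summing (B.2) over $j$ gives the asserted order.

The $j$th term of the second sum is dominated by

$$G_j=|w|\,1_{A_{j-1}\setminus A_j}\,1\{|\mathcal E-v_j|\le3\epsilon_j\}.$$

Its contribution is therefore at most $|(\mathbb P^*-P)G_j|+2PG_j$. Here $G_j\le T_{j-1}$ and

$$PG_j\le C\epsilon_j\|w\|_t^tT_j^{1-t}\le C\,2^{-j\{1-\zeta(t-1)\}}\,T_0/N.$$

Using $\sqrt n=N^{1/s}$, $s\le2$ and Young's inequality,

$$2^{j/4}n^{-1/2}\|G_j\|_r\le\big(2^{j/2}T_{j-1}/N\big)^{1/s}(PG_j)^{1/r}\le2^{j/2}T_{j-1}/N+PG_j.$$

By (B.2), the second sum contributes at most $O_P(1)\sum_j(2^{j/2}T_{j-1}/N+PG_j)=O_P(T_0/N)$. □

## References

Baraud, Y., Birgé, L. and Sart, M. (2017), "A new method for estimation and model selection: ρ-estimation", *Inventiones Mathematicae*, **207**, 425–517.

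Berbee, H.C.P. (1979), *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts 112, Amsterdam.

Birgé, L. (1983), "Approximation dans les espaces métriques et théorie de l'estimation", *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **65**, 181–237.

Cheng, Y., De Gooijer, J.G. and Zerom, D. (2009), "Efficient estimation of an additive quantile regression model", MPRA Paper 14388.

De Gooijer, J.G. and Zerom, D. (2003), "On additive conditional quantiles with high-dimensional covariates", *Journal of the American Statistical Association*, **98**, 135–146.

Donoho, D.L. (1994), "Statistical estimation and optimal recovery", *Annals of Statistics*, **22**, 238–270.

Doukhan, P., Massart, P. and Rio, E. (1994), "The functional central limit theorem for strongly mixing processes", *Annales de l'Institut Henri Poincaré B*, **30**, 63–82.

Doukhan, P., Massart, P. and Rio, E. (1995), "Invariance principles for absolutely regular empirical processes", *Annales de l'Institut Henri Poincaré B*, **31**, 393–427.

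Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026), "Minimax additive regression under unknown dependent designs", arXiv:2609.39212.

Gregory, K., Mammen, E. and Wahl, M. (2021), "Statistical inference in sparse high-dimensional additive models", *Annals of Statistics*, **49**, 1514–1536.

Hirshberg, D.A. and Wager, S. (2021), "Augmented minimax linear estimation", *Annals of Statistics*, **49**, 3206–3227.

Horowitz, J.L. and Lee, S. (2005), "Nonparametric estimation of an additive quantile regression model", *Journal of the American Statistical Association*, **100**, 1238–1249.

Kong, E., Linton, O. and Xia, Y. (2010), "Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model", *Econometric Theory*, **26**, 1529–1564.

Lee, Y.K., Mammen, E. and Park, B.U. (2010), "Backfitting and smooth backfitting for additive quantile models", *Annals of Statistics*, **38**, 2857–2883.

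Mou, W., Ding, P., Wainwright, M.J. and Bartlett, P.L. (2023), "Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency", arXiv:2301.06240.

Ossiander, M. (1987), "A central limit theorem under metric entropy with $L_2$ bracketing", *Annals of Probability*, **15**, 897–919.

Rio, E. (1993), "Covariance inequalities for strongly mixing processes", *Annales de l'Institut Henri Poincaré B*, **29**, 587–597.

van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

Wahl, M. (2014), "A theory of nonparametric regression in the presence of complex nuisance components", arXiv:1403.1088.
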